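\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}^*}

\begin{document}

\title{Tight bounds on the number of turning points\\ of the multilinear Pagerank curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular multilinear Pagerank problem with $n$ states and degree $m\ge2$ can be solved by following a curve from $\alpha=0$ towards $\alpha=1$, through the turning points at which $\alpha$ changes direction [Bucci and Poloni, 2022]. We show that this curve has at most $(n-1)m^{n-1}$ turning points. For every $n\ge8$ we construct an open set of problems with positive data on which it has at least $\max\{\frac1{32},1-\frac7m\}(n-7)m^{n-1}$ of them, in any prescribed open subinterval of $(\frac1m,1)$. Thus the upper bound is tight up to an absolute constant, and it is asymptotically attained when $m$ and $n$ both tend to infinity. For fixed $m$, we also show that the worst-case length of the curve is $\Theta(m^n)$. In our examples the teleportation vector is concentrated near one state.
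\end{abstract}

\section{Introduction}

Fix integers $m,n\ge2$. We write $e$ for the all-ones vector and $x^{\otimes m}$ for the $m$th Kronecker power of $x$, and we call $x$ \emph{stochastic} if $x\ge0$ and $e^Tx=1$. A \emph{multilinear Pagerank problem}~\cite{GLY} is a pair $(R,v)$, where $v\in\R^n$ and all columns of $R\in\R^{n\times n^m}$ are stochastic. Its solutions for a parameter $\alpha\in[0,1]$ are the stochastic zeros of
\begin{equation}\label{H}
H(x,\alpha)=\alpha R\,x^{\otimes m}+(1-\alpha)v-x .
\end{equation}

For $\alpha\le\frac1m$ there is exactly one solution. For larger $\alpha$, the solution that one is tracking may disappear at a fold~\cite{MP}. Bucci and Poloni~\cite{BP} overcome this by treating the solutions as a curve in $\R^{n+1}$. They prove that, for regular problems, the branch $\Ss$ that starts at $(v,0)$ reaches $\alpha=1$, and they follow it with a predictor-corrector method. Their theorem is qualitative, and they leave open how the method scales with the size of the problem.

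The basic quantity here is the number of \emph{turning points}, that is, of local extrema of $\alpha$ along $\Ss$. The S-bend that motivates~\cite{BP} has two. Kuo, Lin and Liu~\cite[Example~5.3]{KLL} also observe two, for a related homotopy. The closest lower bound that we know is due to Goldberg, Papadimitriou and Savani~\cite[Section~8]{GPS}, who obtain exponentially many reversals for homotopies between maps given by circuits, and for the tracing procedure in games. Their examples are not of the form~\eqref{H}, and they do not determine the worst-case number of reversals.

We determine this number for~\eqref{H}, up to an absolute constant. Let $\mathcal T(m,n)$ be the largest number of turning points of $\Ss$ over all regular problems, and let $\mathcal L(m,n)$ be the supremum of its Euclidean length. We prove that, for $m\ge2$ and $n\ge8$,
\begin{align}
\max\Bigl\{\frac1{32},\,1-\frac7m\Bigr\}(n-7)\,m^{n-1}&\le\mathcal T(m,n)\le(n-1)\,m^{n-1},\label{mainT}\\
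\tfrac14\,m^{n-6}&\le\mathcal L(m,n)\le5\,m^{n-1}.\label{mainL}
\end{align}
In particular $\mathcal T(2,n)=\Theta(n2^n)$, and the two sides of~\eqref{mainT} have ratio tending to $1$ as $\min(m,n)\to\infty$. Our examples have positive entries and survive small perturbations, and the turning points can be placed arbitrarily close to the threshold $\frac1m$. They have $v$ close to a coordinate vector.

The upper bound in~\eqref{mainT} is a count of \emph{complex} critical points. The lower bound says that a constant fraction of this count, and nearly all of it for large $m$ and $n$, can be realized by points that are real, stochastic and on the one branch that the method follows. A counter in the style of Klee and Minty~\cite{KM} does not suffice for this. It turns about once per solution, and for a given $\alpha$ there are at most $m^{n-1}$ isolated solutions. We gain the missing factor $n$ by making the curve shift all the digits of the counter by one place between any two counting steps.

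Section~\ref{sec:curve} contains the upper bounds. In Section~\ref{sec:model} we describe the desired curve as the motion of a particle among reflecting walls. This motion is realized by polynomial equations in Section~\ref{sec:poly}, and by multilinear Pagerank problems in Section~\ref{sec:pr}. Section~\ref{sec:concl} lists what remains open.

\section{The curve of solutions}\label{sec:curve}

As in~\cite{BP}, let $\mathcal Z_1$ be the set of stochastic vectors, $\Delta_c=\{x:e^Tx=c\}$, and
\[
\mathcal S=\{(x,\alpha)\in\mathcal Z_1\times[0,1]:H(x,\alpha)=0\}.
\]
We call a problem \emph{regular} if $v>0$ and the Jacobian of $H$ maps $\Delta_0\times\R$ onto $\Delta_0$ at each point of $\mathcal S$.

\begin{thm}[{\cite[Theorem~6]{BP}}]\label{thm:BP}
For a regular problem, the component of $\mathcal S$ that contains $(v,0)$ is a smooth curve which reaches $\alpha=1$.
\end{thm}

We denote by $\Ss$ the arc of this curve from $(v,0)$ to its first point with $\alpha=1$. Its two endpoints are not counted as turning points.

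\begin{lemma}\label{lem:generic}
The regular problems with $R>0$ form an open and dense subset of the set of all problems.
\end{lemma}
\begin{proof}
Openness follows from the compactness of $\mathcal Z_1\times[0,1]$. For density, we may start from $R>0$ and $v>0$. If $d\in\Delta_0$ is small, then $(R+d\,(e^T)^{\otimes m},\,v+d)$ is again a positive problem, and its map $\Delta_1\times\R\to\Delta_0$ is $H+d$. By Sard's theorem, $-d$ is a regular value of $H$ for almost every $d$.
\end{proof}

The upper bounds combine B\'ezout's theorem with averaging over hyperplanes, a method used for central paths in~\cite{DMS}. We need B\'ezout's theorem in the following form~\cite[Chapter~12]{Ful}: a square polynomial system has at most as many isolated complex zeros as the product of the degrees of its equations.

\begin{thm}\label{thm:upper}
For every regular problem,
\begin{enumerate}
\item $\Ss$ has at most $(n-1)m^{n-1}$ turning points;
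\item $\Ss$ has length at most $5m^{n-1}$.
\end{enumerate}
\end{thm}
\begin{proof}
A bar denotes deletion of the last entry, so $\bar x$ is a system of coordinates on $\Delta_1$. Apart from its initial point, $\Ss$ has $\alpha>0$. There, with $\lambda=1/\alpha$, the equation $H=0$ becomes
\[
K(\bar x,\lambda):=\overline{Rx^{\otimes m}}-\bar v-\lambda(\bar x-\bar v)=0 .
\]
By regularity, $\Ss$ is a real analytic arc, and near each of these points the complex zero set of $K$ is a smooth holomorphic curve. Hence a polynomial in $(\bar x,\lambda)$ that does not vanish identically on $\Ss$ has only isolated zeros on these local curves.
\begin{enumerate}
\item The signed maximal minors of the Jacobian of $K$ form a nonzero tangent vector, whose $\lambda$-component is $\pm\det(\partial K/\partial\bar x)$. This determinant vanishes at turning points, but not identically on $\Ss$, since $\alpha$ is not constant. So each turning point is an isolated complex zero of $(K,\det(\partial K/\partial\bar x))$.

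Substitute $\lambda=\zeta^{m-1}$. We obtain $n-1$ equations of degree at most $m$ and one of degree at most $(n-1)(m-1)$. Each turning point gives $m-1$ isolated zeros, and the bound follows.

\item By B\'ezout's theorem, $\alpha$ takes each value at most $m^{n-1}$ times on $\Ss$. The total variation of a function is the integral of its number of preimages, so $\int_{\Ss}|d\alpha|\le m^{n-1}$. For $w\in\{\pm1\}^n$, the function $w^Tx$ has values in $[-1,1]$. Either it is constant on $\Ss$ or the same argument applies to it, so $\int_{\Ss}|w^Tdx|\le2m^{n-1}$.

For uniformly random $w$ and fixed $y$, we have $\mathbb E(w^Ty)^2=\|y\|_2^2$ and $\mathbb E(w^Ty)^4\le3\|y\|_2^4$. H\"older's inequality then gives $\|y\|_2\le\sqrt3\,\mathbb E|w^Ty|$. The length is therefore at most $(1+2\sqrt3)m^{n-1}$.\qedhere
\end{enumerate}
\end{proof}

\section{A combinatorial model}\label{sec:model}

From now on $n\ge8$. We set
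\begin{gather*}
\rho=\Bigl\lceil\frac4{m-1}\Bigr\rceil,\qquad W=2\Bigl\lfloor\frac{\rho(m-1)}2\Bigr\rfloor,\qquad k=n-\rho-2,\\
m'=2\Bigl\lfloor\frac{m-1}2\Bigr\rfloor,\qquad m''=2\Bigl\lfloor\frac m2\Bigr\rfloor .
\end{gather*}
Thus $W$ is even, $4\le W\le\rho(m-1)$, and $k\ge n-6\ge2$.

\subsection{Walls and gates}

A particle moves on the real line and carries a \emph{state} $\sigma=(\sigma_0,\dots,\sigma_k)$, with \emph{digits} $\sigma_i\in\{0,\dots,m-1\}$. Digit $0$ owns two points $t_{0,1}<t_{0,2}$ of the line, and each digit $i\ge1$ owns points $t_{i,0}<\dots<t_{i,W}$. These points are all distinct, and we call them \emph{walls}. The \emph{gates} of the wall $t_{i,j}$ are the pairs
\[
\{l,l+1\},\qquad 0\le l\le m-2,\quad l\equiv j\pmod 2 .
\]
Each wall has a rule that declares a gate open or closed, depending on $l$ and on the digits other than $\sigma_i$. If the particle meets $t_{i,j}$ while $\sigma_i$ belongs to a closed gate, it is \emph{reflected}: it reverses its direction, and $\sigma_i$ changes to the other element of the gate. Otherwise it passes unchanged. This motion is reversible in time. It resembles the one-dimensional lattice gas of~\cite{GBCB}, in which a particle also advances through repeated reflections.

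We order the walls as follows. The leftmost is $t_{0,1}$ and the rightmost is $t_{0,2}$. For $1\le i<k$, all the walls of the digits $1,\dots,i$ lie between $t_{i+1,1}$ and $t_{i+1,3}$, and
\begin{equation}\label{order}
t_{i,W-1}<t_{i+1,2}<t_{i,W}<t_{i+1,3}.
\end{equation}
These four walls are then consecutive, and so are $t_{i,3},\dots,t_{i,W-1}$. From left to right one meets $t_{0,1}$, then the \emph{counter walls} $t_{i,0},t_{i,1}$ for $i=k,\dots,1$, then the \emph{register}, which consists of the walls from $t_{1,2}$ to $t_{k,W}$, and finally $t_{0,2}$.

The counter walls use the reflected Gray code~\cite[Section~7.2.1.1]{Knu}. Let $G_1$ be the list $0,1,\dots,m''-1$ of values of $\sigma_0$. For $2\le i\le k$, the list $G_i$ of values of $(\sigma_0,\sigma_2,\dots,\sigma_i)$ consists of blocks $l=0,\dots,m-1$. Block $l$ is $G_{i-1}$, reversed if $l$ is odd, with $\sigma_i=l$ appended to each entry. By induction, $G_i$ lists the box $\{0,\dots,m''-1\}\times\{0,\dots,m-1\}^{i-1}$ without repetition, starts at $0$, and ends at another vertex of the box. The rules are given in Table~\ref{tab:rules}.

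\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Wall & The gate $\{l,l+1\}$ is closed\\
\midrule
$t_{0,1},\ t_{0,2}$ & always\\
$t_{1,0},\ t_{1,1},\ t_{1,2},\ t_{k,W}$ & never\\
$t_{i,0}$, $i\ge2$ & iff $(\sigma_0,\sigma_2,\dots,\sigma_{i-1})$ is the last entry of $G_{i-1}$\\
$t_{i,1}$, $i\ge2$ & iff $(\sigma_0,\sigma_2,\dots,\sigma_{i-1})$ is the first entry of $G_{i-1}$\\
$t_{i,2}$, $i\ge2$ & iff $l<\sigma_{i-1}$\\
$t_{i,3},\dots,t_{i,W-1}$, $i\ge1$ & iff $l<m'$\\
$t_{i,W}$, $1\le i<k$ & iff $l<\sigma_{i+1}$\\
\bottomrule
\end{tabular}
\caption{The rules. The condition $l<m'$ holds for every gate with $l$ odd.}\label{tab:rules}
\end{table}

\subsection{Shift step}

\begin{lemma}\label{lem:shift}
Suppose that the particle enters the register from the left with $(\sigma_1,\dots,\sigma_k)=(0,d_2,\dots,d_k)$. Then it leaves on the right with $(\sigma_1,\dots,\sigma_k)=(d_2,\dots,d_k,0)$, after
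\[
k(W-4)m'+2(d_2+\dots+d_k)
\]
reflections.
\end{lemma}
\begin{proof}
We show by induction that the particle arrives at $t_{i,3}$ from the left with
\[
(\sigma_1,\dots,\sigma_k)=(d_2,\dots,d_i,0,d_{i+1},\dots,d_k).
\]
This is clear for $i=1$. The particle passes $t_{i,3}$, because $0$ lies in no gate of that wall. If $W>4$, it then bounces between $t_{i,4}$ and $t_{i,3}$ while $\sigma_i$ increases from $0$ to the even number $m'$, and passes $t_{i,4}$. Next it bounces between $t_{i,5}$ and $t_{i,4}$ while $\sigma_i$ decreases to $0$, and passes $t_{i,5}$. Continuing in this way, it passes $t_{i,W-1}$ with $\sigma_i=0$ after $(W-4)m'$ reflections. If $i=k$, it now leaves the register.

If $i<k$, call the four walls in~\eqref{order} $A<B<C<D$, put $d=d_{i+1}$, and follow the pair $(\sigma_i,\sigma_{i+1})$, which is initially $(0,d)$.

In a state $(j,d)$ with $j\le d$, the wall $B$ reflects only if $2\lfloor d/2\rfloor<j$, that is, only if $j=d$ is odd. So, while $j<d$, the particle is reflected at $C$ for even $j$ and at $A$ for odd $j$, and each reflection increases $j$ by one. After $d$ reflections it comes to lie between $B$ and $C$ in the state $(d,d)$, moving right if $d$ is even and left if $d$ is odd.

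In a state $(d,j)$ with $j\le d$, the wall $C$ likewise reflects only if $j=d$ is odd, and in that case the particle is moving away from $C$. So, while $j>0$, it is reflected at $D$ for even $j$ and at $B$ for odd $j$, and each reflection decreases $j$ by one. After $d$ more reflections it arrives at $D=t_{i+1,3}$ from the left in the state $(d,0)$. This completes the induction.
\end{proof}

For instance, for $d=2$ the exchange is
\[
(0,2)\xrightarrow{C}(1,2)\xrightarrow{A}(2,2)\xrightarrow{D}(2,1)\xrightarrow{B}(2,0).
\]

\subsection{Counting step}

Put
\[
N=m''m^{k-1},\qquad M=\max\Bigl\{\frac1{32},\,1-\frac7m\Bigr\}(n-7)\,m^{n-1}.
\]

\begin{lemma}\label{lem:run}
Start the particle to the left of all walls, moving right, with $\sigma=0$. Then it crosses the register $N$ times, in alternating directions, and is reflected at $t_{0,2}$ after each rightward crossing. Until the last of these crossings ends, it has $\sigma_0<m''$, and it does not leave $[t_{0,1},t_{0,2}]$ once it has entered. During this time it is reflected at least $M$ times.
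\end{lemma}
\begin{proof}
Let $\omega_1,\dots,\omega_N$ be the entries of $G_k$, regarded as states with $\sigma_1=0$. By induction on the construction of the lists, two entries are consecutive if and only if
\begin{enumerate}
\item[(a)] they differ only in $\sigma_0$, by one; or
\item[(b)] they are exchanged by a reflection at a counter wall.
\end{enumerate}
Since $m''$ is even, each pair $\omega_{2j-1},\omega_{2j}$ is of type (a) and is exchanged by $t_{0,2}$. The other pairs of type (a) are exchanged by $t_{0,1}$.

The state $\omega_1=0$ has no neighbour of type (b), and $0$ lies in no gate of $t_{0,1}$. So the particle reaches the register in the state $\omega_1$.

Suppose that it enters the register from the left in the state $\omega_{2j-1}$. It crosses by Lemma~\ref{lem:shift} and is reflected at $t_{0,2}$. No rule in the register involves $\sigma_0$, so by reversibility the particle retraces its motion and leaves on the left in the state $\omega_{2j}$.

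Let $2j<N$. The pairs $\omega_{2j-1},\omega_{2j}$ and $\omega_{2j+1},\omega_{2j+2}$ are of type (a). Hence a counter wall can reflect $\omega_{2j}$ or $\omega_{2j+1}$ only by exchanging these two states, and at most one counter wall does so. The particle is therefore reflected exactly once, at that wall or else at $t_{0,1}$, and returns to the register in the state $\omega_{2j+1}$.

It remains to count. Each $d_i$ has mean $(m-1)/2$ over $G_k$. By Lemma~\ref{lem:shift}, the number of reflections in the register is
\[
N\bigl(k(W-4)m'+(k-1)(m-1)\bigr)\ge\gamma_m(n-7)\,m^{n-1},
\]
where $\gamma_m=m''\bigl((W-4)m'+m-1\bigr)/m^{\rho+2}$. Explicitly,
\[
\gamma_2=\frac1{32},\qquad\gamma_3=\frac4{81},\qquad\gamma_4=\frac7{64},\qquad
\gamma_m=\begin{cases}(1-\frac1m)^2(1-\frac4m)&m\ge5\text{ odd},\\[2pt]1-\frac7m+\frac{11}{m^2}&m\ge6\text{ even}.\end{cases}
\]
In every case $\gamma_m\ge\max\{\frac1{32},1-\frac7m\}$.
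\end{proof}

We call this motion, stopped just after the $N$th crossing, \emph{the run}.

\section{Polynomial equations for this model}\label{sec:poly}

We represent each digit by a plane curve with a node for each gate, and then smooth each node in the way that its rule prescribes. Both ingredients are classical: see~\cite{FS} for nodal curves built from Chebyshev polynomials, and~\cite{Bru} for smoothing real nodes by a small perturbation. Here there are exponentially many nodes, and they cannot be smoothed independently. What makes the construction work is that each rule in Table~\ref{tab:rules} is the sign of an affine function.

\subsection{Choice of the walls}

For $\nu\in\{2,W+1\}$ we have $\nu\le\rho m$. Let $J\in\{\nu,\nu+1\}$ have the parity of $\rho m$, so that $J\le\rho m$, and set
\[
\phi_\nu(\tau)=\cos\Bigl(J\arctan\tau+\frac{(\nu+1)\pi}2\Bigr),\qquad\tau\in\R .
\]
The argument of the cosine has positive derivative, and the multiples of $\pi$ that it attains are $\pi,2\pi,\dots,\nu\pi$. Hence $|\phi_\nu|<1$ except at $\nu$ points, which are nondegenerate extrema with values alternately $-1$ and $1$. Moreover,
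\begin{equation}\label{phipoly}
(1+\tau^2)^{\rho m/2}\phi_\nu(\tau)=(1+\tau^2)^{(\rho m-J)/2}\operatorname{Re}\bigl(\mathrm i^{\nu+1}(1+\mathrm i\tau)^J\bigr)
\end{equation}
is a polynomial of degree at most $\rho m$.

We take the walls of each digit $i\ge1$ to be an increasing affine image of the $W+1$ extremal points of $\phi_{W+1}$. This is compatible with the required order. Indeed, once the digits $1,\dots,i$ are placed, we choose $t_{i+1,2}\in(t_{i,W-1},t_{i,W})$ and dilate the new copy about this point by a large factor. A common affine map then moves all these walls into any given open interval. The walls $t_{0,1}$ and $t_{0,2}$ may be any two points on either side of them.

For each digit we thus have an increasing affine function $\tau_i(t)$ and a function $p_i(t)=\pm\phi_\nu(\tau_i(t))$, with $\nu=2$ for $i=0$ and $\nu=W+1$ otherwise, such that
\[
p_i(t_{i,j})=(-1)^{j+1},\qquad |p_i(t)|<1\ \text{ for all other } t .
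\]
We also put $r_i(t)=(1+\tau_i(t)^2)^{\rho/2}\ge1$.

\subsection{Strands and nodes}

Let $T_m(\cos\theta)=\cos m\theta$ be the Chebyshev polynomial, and consider the system
\[
F^0_i(\xi,t):=T_m(\xi_i)-p_i(t)=0,\qquad i=0,\dots,k .
\]
The polynomial $T_m$ maps each interval $I_l=[\cos\frac{(l+1)\pi}m,\cos\frac{l\pi}m]$, $0\le l<m$, bijectively onto $[-1,1]$. So the real zero set consists of one \emph{strand} $t\mapsto\xi^\sigma(t)$ for each state $\sigma$, determined by $\xi^\sigma_i(t)\in I_{\sigma_i}$.

The strands are disjoint, and $\partial F^0/\partial\xi$ is invertible on them, except at the following points, which we call \emph{nodes}. At a wall of digit $i$, two strands meet if their states differ only in digit $i$ and these two values form a gate $\{l,l+1\}$. At such a node $\xi_i=\cos\frac{(l+1)\pi}m$. For $i'\ne i$, the coordinate $\xi_{i'}$ lies in the interior of $I_{\sigma_{i'}}$, and at a given wall it depends only on $\sigma_{i'}$.

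The run defines a continuous path $\Gamma_0$ in this zero set, namely $(\xi^\sigma(t),t)$, where $t$ is the position and $\sigma$ the state of the particle.

\begin{lemma}\label{lem:affine}
For each wall $t_{i,j}$ there is an affine function $\ell_{i,j}(\xi)$ with the following property. At each node of this wall that is visited by $\Gamma_0$, it is positive if the gate is closed and negative if the gate is open.
\end{lemma}
\begin{proof}
For a rule $l<l_0$, take $\xi_i-\cos\frac{(l_0+1/2)\pi}m$. This covers ``never'' and ``always'', with $l_0=0$ and $l_0=m-1$. For a rule $l<\sigma_{i'}$, take $\xi_i-\xi_{i'}$.

The remaining rules ask that some digits form a given vertex of a box, and during the run these digits stay in that box. Let $\xi^*_{i'}$ be the coordinates that correspond to the vertex. Since $\xi_{i'}$ is strictly monotone in $\sigma_{i'}$, we can choose the signs in $\sum_{i'}\pm(\xi_{i'}-\xi^*_{i'})$ so that this sum is zero at the vertex and positive on the rest of the box. Subtract it from a small positive constant.
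\end{proof}

\subsection{Smoothing step}

Introduce the coordinates $y_i=r_i(t)\xi_i$. By Lagrange interpolation, there are polynomials $q_i(y,t)$, affine in $y$ and of degree at most $W$ in $t$, such that
\[
q_i(y,t)=p_i(t)\,r_i(t)^m\,\ell_{i,j}(\xi)\qquad\text{for }t=t_{i,j}.
\]
For $\eta\ge0$ we define
\[
F^\eta_i(\xi,t)=T_m(\xi_i)-p_i(t)-\eta\,r_i(t)^{-m}q_i(y,t),\qquad
\Phi_i^\eta(y,t)=r_i(t)^mF_i^\eta(\xi,t).
\]

\begin{lemma}\label{lem:smooth}
Let the run start at the position $s_0$.
\begin{enumerate}
\item $\Phi_i^\eta$ is a polynomial of degree $m$ in $y$, whose part of degree $m$ in $y$ is $2^{m-1}y_i^m$. Its terms of degree $d$ in $y$ have degree at most $\rho(m-d)$ in $t$.
\item For small $\eta>0$, the zero set of $F^\eta$ contains a compact smooth arc $\Gamma_\eta$ on which the Jacobian of $F^\eta$ has full rank. It starts on the hyperplane $t=s_0$, transversally and with $t$ increasing. Suitably parametrized, $\Gamma_\eta$ converges uniformly to $\Gamma_0$ as $\eta\to0$.
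\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Since $T_m$ has the parity of $m$, the function $r_i^mT_m(y_i/r_i)$ is a linear combination of the polynomials $y_i^{m-2j}(1+\tau_i^2)^{\rho j}$, with leading term $2^{m-1}y_i^m$. The other two terms are covered by~\eqref{phipoly} and by $W\le\rho(m-1)$.

\item On a compact piece of a strand without nodes, the implicit function theorem gives a unique nearby graph over $t$ on which $F^\eta=0$.

Now consider a node $(\xi^*,t_{i,j})$ visited by $\Gamma_0$, and let $\varsigma=p_i(t_{i,j})=T_m(\xi_i^*)=\pm1$. Near it, the equations $F^\eta_{i'}=0$ with $i'\ne i$ determine the corresponding $\xi_{i'}$ as smooth functions of $(\xi_i,t,\eta)$. Both extrema are nondegenerate, so there are smooth increasing local coordinates $X=X(\xi_i)$ and $Y=Y(t)$ with
\[
X^2=1-\varsigma T_m(\xi_i),\qquad Y^2=1-\varsigma p_i(t).
\]
The sign of $Y$ gives the side of the wall, and the sign of $X$ distinguishes the two elements of the gate. The remaining equation is
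\[
Y^2-X^2=\eta\,\Lambda(X,Y,\eta),
\]
where $\Lambda$ is smooth and $\Lambda(0,0,0)=\ell_{i,j}(\xi^*)\ne0$. The map $(X,Y)\mapsto(X,Y)/\sqrt{|\Lambda|}$ preserves both signs, and it is a change of coordinates on a neighbourhood of the origin that does not depend on the small parameter $\eta$. After this change, the equation reads $Y^2-X^2=\eta$ if the gate is closed and $X^2-Y^2=\eta$ if it is open.

In both cases the zero set is regular. In the first case, each branch of the hyperbola stays on one side of the wall and passes from one element of the gate to the other. In the second, each branch crosses the wall and keeps its digit. This is the law of motion of the particle. By local uniqueness, these branches join the graphs above to form $\Gamma_\eta$. The path never returns to $t=s_0$, so it does not close up.\qedhere
\end{enumerate}
\end{proof}

\section{Pagerank problems for this model}\label{sec:pr}

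We now turn $\Gamma_\eta$ into a part of $\Ss$. Each additional state costs a factor $m$ in the comparison with Theorem~\ref{thm:upper}. We use $\rho+1$ states besides the digits, which is two when $m\ge5$.

Fix $\frac1m<a<b<1$, choose $\beta\in(\frac1{ma},1)$, and let
\[
h(s)=\beta\sum_{j=0}^{m-1}(1-s)^j .
\]
On $[0,1]$, the function $1/h$ increases strictly from $\frac1{m\beta}<a$ to $\frac1\beta>1$. Define $s_0\in(0,1)$ by $1/h(s_0)=a$, and start the run at $s_0$. Place the walls in $(s_0,1)$ so that $1/h(t_{0,2})=b-\frac{b-a}8$, while $1/h<a+\frac{b-a}8$ at all other walls.

Along the run, the function $\alpha=1/h(t)$ has the following property.
\begin{quote}
(P) It stays below $b$, it has at least $M$ interior local extrema with values in $(a,b)$, and its total variation exceeds $\frac12(b-a)m^{n-6}$.
\end{quote}
Indeed, each reflection is a strict local extremum. Each of the $N\ge\frac23m^{n-6}$ trips between the register and $t_{0,2}$ contributes more than $\frac34(b-a)$ to the variation.

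Property (P) also holds for all continuous functions in some open uniform neighbourhood $\mathcal U$ of this one. To see this, choose disjoint small parameter intervals around the reflections. A sufficiently close function has a local extremum inside each of them, and the strict inequalities persist.

\subsection{Choice of the tensor}

We name the $n=k+\rho+2$ coordinates
\[
x=(u_0,\dots,u_k,\ c_2,\dots,c_\rho,\ z,\ x_n),
\]
and we write $s=c_1=x_1+\dots+x_{n-1}$. The sum $s$ plays the role of $t$, the $u_i$ carry the digits, the $c_j$ store powers of $s$, and $z$ is a slack variable. Put $\kappa=s_0/(2n)$.

Take a term of $\Phi_i^\eta$ of degree $d$ in $y$. By Lemma~\ref{lem:smooth}, its power of $t$ is a product of at most $m-d$ factors $t^j$ with $1\le j\le\rho$. Replace each such factor by $\kappa^{1-j}c_j$. This gives a polynomial $\Psi_i^\eta(y,c)$ of total degree $m$, affine in $\eta$, which equals $\Phi_i^\eta(y,s)$ when $c_j=\kappa^{j-1}s^j$ for all $j$.

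For $\delta>0$, let $g(x)\in\R^{n-1}$ have the components
\[
g_{u_i}=\delta^m\,\Psi_i^\eta\Bigl(\frac{\kappa e-u}\delta,\,c\Bigr),\qquad
g_{c_j}=\kappa s\,c_{j-1}-c_j\quad(2\le j\le\rho),\qquad g_z=0 .
\]

\begin{lemma}\label{lem:tensor}
For all sufficiently small $\delta>0$ and all $\eta\in[0,1]$, there are $\varepsilon>0$ and a matrix $\widehat R\in\R^{n\times n^m}$ with stochastic columns such that
\[
(\widehat Rx^{\otimes m})_j=h(s)\,x_j+\varepsilon g_j(x)\qquad(j<n,\ x\in\Delta_1).
\]
\end{lemma}
\begin{proof}
Let $E=e^Tx$. Let $\hat g_j$ be the form of degree $m$ obtained by multiplying each term of $g_j$ by a power of $E$. We claim that each monomial of $\hat g_j$ with a negative coefficient contains $x_j$; this is the sign condition familiar from mass-action kinetics~\cite{HT}. The claim is clear for $g_{c_j}$ and $g_z$. For the digits we have, coefficientwise and uniformly in $\eta$,
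\[
\hat g_{u_i}=2^{m-1}(\kappa E-u_i)^m+O(\delta).
\]
In the first term, every monomial without $u_i$ has a positive coefficient. So the claim holds for small $\delta$.

Now set
\[
f_j=\beta x_j\sum_{d=0}^{m-1}x_n^{d}E^{m-1-d}+\varepsilon\hat g_j\quad(j<n),\qquad
f_n=(1-\beta)E^m+\beta x_n^m-\varepsilon\sum_{j<n}\hat g_j .
\]
These forms add up to $E^m$. The form $x_jE^{m-1}$ contains every monomial divisible by $x_j$, and $E^m$ contains every monomial. Hence all coefficients are nonnegative for small $\varepsilon$. We obtain $\widehat R$ by dividing each coefficient of $f_j$ equally among the entries of row $j$ that correspond to its monomial.
\end{proof}

Let $e_n$ be the last coordinate vector. For the problem $(\widehat R,e_n)$, the equation $H=0$ on $\Delta_1$ reads
\begin{equation}\label{limit}
(\alpha h(s)-1)\,x_j+\alpha\varepsilon\,g_j(x)=0,\qquad j<n .
\end{equation}
We require that $2\delta r_i<\kappa$ on $[0,1]$ for all $i$. For small $\eta$, let $\Gamma$ be the image of $\Gamma_\eta$ under the map given by
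\begin{equation}\label{lift}
s=t,\qquad u_i=\kappa-\delta r_i(t)\xi_i,\qquad c_j=\kappa^{j-1}t^j,\qquad x_n=1-t,\qquad\alpha=1/h(t).
\end{equation}

\begin{lemma}\label{lem:lift}
For small $\eta>0$, the arc $\Gamma$ consists of solutions of~\eqref{limit} with $x>0$, the Jacobian of~\eqref{limit} has full rank on $\Gamma$, and the function $\alpha$ along $\Gamma$ belongs to $\mathcal U$.
\end{lemma}
\begin{proof}
On $\Gamma_\eta$ we have $|\xi_i|\le2$ and $s_0\le t<1$. Hence $u_0,\dots,u_k,c_2,\dots,c_\rho$ lie in $(0,2\kappa)$, and $z>s_0-2n\kappa=0$.

Where $z>0$ and $\alpha>0$, the left-hand side of~\eqref{limit} is an invertible smooth matrix times the vector $(\alpha h(s)-1,\,g_c,\,g_u)$, because $g_z=0$. Use $(u,c_2,\dots,c_\rho,s,\alpha)$ as coordinates. The equations $\alpha h(s)=1$ and $g_c=0$ have an invertible triangular Jacobian with respect to $(\alpha,c_2,\dots,c_\rho)$, and their solution is the one in~\eqref{lift}. After this substitution, $g_{u_i}=\delta^mr_i(s)^mF_i^\eta(\xi,s)$. The claims now follow from Lemma~\ref{lem:smooth}.
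\end{proof}

\subsection{Initial part of the curve}

The problem $(\widehat R,e_n)$ is not regular, and it has other solutions besides $\Gamma$. We must show that, for regular problems near it, $\Ss$ finds the beginning of $\Gamma$. To this end we use the barriers
\[
U_i(s)=\kappa-\delta\,r_i(s)\cos\frac\pi m\ \in\ \Bigl(\frac\kappa2,\kappa\Bigr].
\]
Call $x\in\mathcal Z_1$ \emph{admissible} if there is $\mu\ge0$ such that $g_j(x)=\mu x_j$ for all $j<n$.

\begin{lemma}\label{lem:barrier}
If first $\delta$ and then $\eta$ are chosen small enough, the following hold.
\begin{enumerate}
\item No admissible $x$ has $s\le s_0$ and $u_i=U_i(s)$ for some $i$.
\item If $x$ is admissible, $s=s_0$, and $u_i\le U_i(s_0)$ for all $i$, then $\mu=0$ and $(x,a)$ is the initial point of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item First let $\eta=0$, so that $\Psi^0_i$ depends only on $y_i$ and $c$. Suppose that such points exist, with the same $i$, for a sequence $\delta\to0$. At these points $y_i=r_i(s)\cos\frac\pi m$ is bounded, so $\mu=\delta^m\Psi_i^0/u_i\to0$. Pass to a subsequence on which $c$ converges. The equations $g_{c_j}=\mu c_j$ show that $c_j=\kappa^{j-1}s^j$ in the limit. Hence $\Psi_i^0$ tends to
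\[
r_i(s)^m\Bigl(T_m\bigl(\cos\tfrac\pi m\bigr)-p_i(s)\Bigr)=-r_i(s)^m\bigl(1+p_i(s)\bigr).
\]
This is negative, since $[0,s_0]$ contains no wall, and that contradicts $\mu\ge0$.

So we can fix a small $\delta$ for which the claim holds at $\eta=0$. It then holds for small $\eta$ by compactness, because $\mu=g_{u_i}/u_i$ is bounded on the barrier.

\item We have $u_i\le\kappa$, and $c_j=\kappa s\,c_{j-1}/(1+\mu)\le\kappa$ for $j\ge2$. Hence $z>0$, and $0=g_z=\mu z$ gives $\mu=0$. Thus $g(x)=0$, so $x$ has the form~\eqref{lift} with $F^\eta(\xi,s_0)=0$. The bounds $0\le u_i\le U_i(s_0)$ put $\xi$ in the compact box $[\cos\frac\pi m,\kappa/\delta]^{k+1}$.

The polynomial $T_m$ increases strictly from $-1$ on $[\cos\frac\pi m,\infty)$, and $|p_i(s_0)|<1$. So $F^0(\cdot,s_0)$ has exactly one zero in the box. This zero is interior and nondegenerate, and it lies on the strand $\sigma=0$. For small $\eta$, the only zero of $F^\eta(\cdot,s_0)$ in the box is therefore the initial point of $\Gamma_\eta$.\qedhere
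\end{enumerate}
\end{proof}

\subsection{Final step}

\begin{thm}\label{thm:lower}
Let $m\ge2$, $n\ge8$ and $\frac1m<a<b<1$. There is a nonempty open set of regular problems with $R>0$ for which the part of $\Ss$ before its first point with $\alpha=b$
\begin{enumerate}
\item has at least $\max\{\frac1{32},1-\frac7m\}(n-7)m^{n-1}$ turning points with $\alpha\in(a,b)$;
\item has length greater than $\frac12(b-a)m^{n-6}$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $\delta$, $\eta>0$ and $\varepsilon$, in this order, as in Lemmas~\ref{lem:tensor}--\ref{lem:barrier}. By Lemma~\ref{lem:generic}, it suffices to prove the two claims for all regular problems in some neighbourhood of $(\widehat R,e_n)$. So let $(R_\nu,v_\nu)\to(\widehat R,e_n)$ be any sequence of regular problems, with curves $\Ss_\nu$. We prove the claims for large $\nu$.

Since $R_\nu\ge0$, we have $R_\nu\ge(1-o(1))\widehat R$ entrywise. The equation for $z$ then gives $z\ge(1-o(1))\,\alpha h(s)\,z$ on $\Ss_\nu$. Moreover $z>0$ for $\alpha<1$, because $v_\nu>0$. Hence, using continuity at the endpoint,
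\begin{equation}\label{subcrit}
\alpha h(s)\le1+o(1)\qquad\text{uniformly on }\Ss_\nu .
\end{equation}
Consequently, every limit $(x,\alpha)$ of points on the curves $\Ss_\nu$ satisfies~\eqref{limit} and $\alpha h(s)\le1$. If $\alpha=0$, then $x=e_n$. Otherwise $x$ is admissible, with $\mu=(1-\alpha h(s))/(\alpha\varepsilon)$.

By Lemma~\ref{lem:barrier}(1) and compactness, for large $\nu$ the curve $\Ss_\nu$ has no point with $s\le s_0$ and $u_i=U_i(s)$. It starts near $e_n$, where $s<s_0$ and $u_i<U_i(s)$ for all $i$. As long as $s\le s_0$, it has $\alpha\le a+o(1)<b$ by~\eqref{subcrit}. Since it reaches $\alpha=1$, it has a first point $P_\nu$ with $s=s_0$, and at this point $u_i<U_i(s_0)$ for all $i$. By Lemma~\ref{lem:barrier}(2), the points $P_\nu$ converge to the initial point of $\Gamma$.

Consider the vector field $V$ on $\Delta_1\times\R$ formed by the signed maximal minors of the Jacobian of $\bar H$ with respect to $(\bar x,\alpha)$. It is polynomial in the point and in the data $(R,v)$, and $H$ is constant along its orbits. By Lemma~\ref{lem:lift}, after fixing the sign of $V$, the arc $\Gamma$ is an orbit over a finite time interval for the data $(\widehat R,e_n)$.

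Near the initial point of $\Gamma$, and for nearby data, $s$ increases strictly along $V$. The curve $\Ss_\nu$ arrives at $P_\nu$ from $s<s_0$, so it continues along the forward orbit of $P_\nu$. By continuous dependence on initial values and parameters, this orbit converges uniformly to $\Gamma$ on the same time interval. For large $\nu$, it therefore has $x>0$, and its function $\alpha$, suitably parametrized, belongs to $\mathcal U$. So it is a part of $\Ss_\nu$ with property (P), which gives both claims.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{mainT}. Letting $a\to\frac1m$ and $b\to1$ gives~\eqref{mainL}.

\begin{rem}
Suppose that a method produces successive points of $\Ss$, going from $\alpha\le\frac1m$ to $\alpha\ge b$, on one of the problems of Theorem~\ref{thm:lower}. If it passes at most one turning point per step, it needs at least $M$ steps. If it advances by at most $\tau_{\max}$ in arc length per step, it needs more than $(b-a)m^{n-6}/(2\tau_{\max})$ steps. These bounds hold for every predictor, corrector and step-size rule. They do not apply to a computation that jumps between nearby strands, as an implementation with a fixed tolerance may do.
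\end{rem}

\section{Conclusions}\label{sec:concl}

Theorem~\ref{thm:BP} has a quantitative form: the curve reaches $\alpha=1$ after at most $(n-1)m^{n-1}$ turning points. For $n\ge8$ this bound can be improved by at most an absolute constant, and only by a factor $1-o(1)$ when $m$ and $n$ both grow. Assuming positive or generic data does not help, and neither does stopping at a fixed $\alpha$ slightly above $\frac1m$. We have not determined the best constant for fixed $m$; for $m=2$ it lies asymptotically between $\frac1{32}$ and $1$. Our lower bounds also do not cover the uniform teleportation vector $v=\frac1ne$.

\end{document}
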